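# Limits of Separated Formulations for Two Location Problems with Interconnected Facilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kuzbakov and Ljubić formulate the median and the covering problem with interconnected facilities by joining a connectivity model to a service model. We determine how strong such formulations can be on $n$ uniformly random points in the unit square, with equal opening costs, unit demands and no cardinality constraint. We assume that the interconnectivity radius $r$ is at least $16\sqrt{\ln n/n}$, that service distances are much larger than $r$ and much smaller than one, and that covering is worth its cost.

The integrality gap can be polynomial in $n$ even if both components are replaced by their convex hulls. For the models with one service variable per customer and a range of target bounds, we find, up to a logarithmic factor, the degree at which the Lasserre hierarchy reaches the target. Below that degree we prove a lower bound, exponential for suitable parameters, on the size of trees that branch on facility variables. Its exponent is tight up to a constant factor when $nr^2$ grows polynomially.

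Benders projection preserves the LP bound but changes the required degree drastically. For one choice of parameters and a small constant fraction of the optimum as target, it raises the degree from at most 3 to about $n^{1/4}$ for the median problem, and from about $n^{1/5}$ to about $n^{3/5}$ for the covering problem.

*Keywords:* Combinatorial Optimization, Discrete Location, Branch-and-Cut, Benders Decomposition, Lasserre Hierarchy

## 1. Introduction

In the *Median Problem with Interconnected Facilities* (MPIF) and the *Covering Problem with Interconnected Facilities* (CPIF), introduced by Cherkesly et al. [5], the open facilities must form a connected network whose links have length at most $r$. Kuzbakov and Ljubić [12] derive twelve models for these problems. Each consists of a network design component and a service component that share only the facility variables. We call such formulations *separated*.

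On a specially constructed instance, they show that both of their flow-based LP-relaxations can be arbitrarily weak. Their experiments point to the network design component as the decisive one. It is therefore natural to look for better connectivity cuts, to strengthen the models by lift-and-project, or to rely on branching. We show how far these three remedies can go, alone and together, on random Euclidean instances.

### Our contribution

All results hold for the *admissible* instances of Section 1.1. These have evenly spread points, uniform costs and demands, no cardinality constraint, and service distances well above $r$ and well below one.

- We determine the order of the integrality gap of all twelve models. It does not change when every valid inequality of either component is added. On random instances it reaches $(n/\log n)^{1/6}$ for the MPIF and $(n/\log n)^{1/2}$ for the CPIF (Theorem 1).

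- For the nine models without assignment variables, we bound from below the size of any tree that branches on facility variables and proves a given bound. Every node may use both convex hulls and the Lasserre hierarchy up to a degree $\Theta(K)$. A logarithmic factor more in the degree makes branching unnecessary for the node-separator models with one service variable per customer. If $nr^2\ge n^{\Omega(1)}$, plain LP-based branching matches the exponent of the lower bound up to a constant factor (Theorem 2).

- We separate models that have the same LP bound. With node separators and assignment variables, degree 3 gives a constant gap. Projecting out these variables can make the required degree polynomial, and aggregating the covering variables can raise it by a polynomial factor (Theorem 3). On square grids, aggregation can raise it from $O(1)$ to $\Omega(n)$.

Sections 1.1 and 1.2 give the definitions and review earlier work. Section 2 describes the models and states the theorems. Section 3 constructs cheap relaxed solutions, and Section 4 proves the matching positive results. Section 5 treats the aggregated Benders model, and Section 6 concludes. Two calculations with polynomials are deferred to the appendices.

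### 1.1. Problem definitions and notation

Facility locations and customers form the same set $I=J$ of $n$ points in $[0,1]^2$, one of which is the root $0$. Let $c_{ji}$ be the Euclidean distance. The graph $G_I$ joins points at distance at most $r\le 1$. A set of facilities is *interconnected* if it contains the root and induces a connected subgraph of $G_I$. Each facility costs $g>0$. We write $y(A)=\sum_{i\in A}y_i$.

**Definition 1** (MPIF and CPIF). *Both problems ask for an interconnected set $I_F$. The MPIF minimizes $g|I_F|+\sum_j\min_{i\in I_F}c_{ji}$. The CPIF minimizes $g|I_F|$ plus the number of customers $j$ for which $I_F$ misses $I(j)=\{i:c_{ji}\le R\}$.*

Let $\nu=\lceil 3/r\rceil$, divide the square into $\nu\times\nu$ equal *cells*, and put $m=n/\nu^2$. Points in the same cell or in neighboring cells are adjacent in $G_I$.

**Definition 2** (Regular point sets). *The set $I$ is regular if $nr^2\ge256$ and every cell contains between $m/2$ and $2m$ points.*

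We have $m\ge nr^2/16$. By the Chernoff bound, $n$ independent uniform points fail to be regular with probability at most $2\nu^2e^{-m/8}\le 1/n$ whenever $nr^2\ge256\ln n$. From now on we use only regularity.

Cells have diameter at most $r/2$, so comparing areas gives the following counts for $t\ge r$. A disk of radius $t$ contains $O(nt^2)$ points, and $\Omega(nt^2)$ points if it lies in the square. An annulus with radii $t$ and $t+r$ contains $O(nrt)$ points.

We use two lengths,

$$s=(g/n)^{1/3},\quad \omega=(g/(nr))^{1/2}\quad\text{for the MPIF},\qquad s=\omega=R\quad\text{for the CPIF}.$$

They are the typical service distances without and with the connectivity requirement. The corresponding costs are

$$B_0=g/s^2,\qquad B_1=g/(r\omega).$$

For the MPIF, $B_0=ns$ and $B_1=n\omega$.

**Definition 3** (Admissible instances). *Let $c_0>0$ be a sufficiently small absolute constant. An instance is admissible if $I$ is regular, $r\le c_0s$ and $\omega\le c_0$. For the CPIF we also require $g\le nrR$, that is, $B_1\le n$.*

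Admissible instances satisfy $r\le s\le\omega$. Constants in $O$, $\Omega$ and $\Theta$ are absolute unless stated otherwise.

### 1.2. Related literature

The starting point is Proposition 2 of [12], which concerns two LP-relaxations on a star-shaped instance. The following lines of work are also close to ours.

- *Connected facility location.* Gollowitzer and Ljubić [7] compare cuts that connect facilities to the root with cuts that connect customers to the root, and show that the former can be much weaker. Huang et al. [8] use cuts of the latter kind for connected sensor cover. Our inequality (9) is of this known kind.

- *Random Euclidean instances.* Ahn et al. [1] prove that LP-based branch-and-bound needs superpolynomially many nodes to solve random $k$-median instances exactly, although the gap is below 0.3%. Frieze and Pegden [6] obtain results of this type for the traveling salesman problem. In our setting the gap is polynomial, and the lower bound applies even to proving a small fraction of the optimum with semidefinite bounds.

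- *Sum-of-squares degree.* Bounds of order roughly $\sqrt n$ are known for symmetric knapsack and set cover instances [9, 10, 11]. We borrow two tools from this area. Lemma 1 adapts Špalek's dual polynomial for the OR function [17], which extends ideas of Buhrman and Szegedy. Lemma 3 adapts the Chebyshev certificate of Kurpisz et al. [11]. Section 5 uses a variant of the standard bound of total influence by degree [15].

- *Projection and cutting planes.* Bodur et al. [3, 4] show that split cuts can be stronger before projection than after it. For the directed Steiner tree problem, [18, Appendix G] constructs graphs on which the Lasserre hierarchy needs far more rounds on the cut formulation than on the flow formulation. We obtain nearly tight separations of this kind on random points in the plane.

## 2. Mathematical models

### 2.1. Separated formulations

All models of [12] have binary facility variables $y$ with $y_0=1$. The network design component is one of the following.

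- **S:** a flow $f$ from the root delivers $y_i$ units to each $i\ne0$, with $f_{ab}+f_{ba}\le(n-1)y_a$ on every edge.
- **M:** for each $i\neq0$, a flow $h^i$ sends $y_i$ units from the root to $i$, with $h^i_{ab}+h^i_{ba}\le y_a$ on every edge.
- **N:** the node-separator inequalities

$$y(N)\ge y_i\qquad\text{for every } N\subseteq I\setminus\{0,i\}\text{ that separates } i \text{ from } 0 \text{ in } G_I.\tag{1}$$

The service component is W or V for the MPIF, and Z or T for the CPIF.

- **W:** binary variables $w_{ji}\le y_i$ with $\sum_iw_{ji}=1$ and $w_{jj}=y_j$. The service cost is $\sum_{j,i} c_{ji}w_{ji}$.
- **V:** variables $v_j\ge0$, with service cost $\sum_jv_j$ and the Benders cuts

$$v_j\ge c_{ji'}-\sum_{i:\,c_{ji}<c_{ji'}}(c_{ji'}-c_{ji})y_i\qquad(i'\in I).\tag{2}$$

- **Z:** binary variables $z_j\le y(I(j))$, with service cost $\sum_j(1-z_j)$.
- **T:** one variable $\theta\ge0$, with service cost $n-\theta$ and the Benders cuts that describe $\theta\le\sum_j\min\{1,y(I(j))\}$.

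A model is named by its two letters, for example NV.

**Definition 4** (Ideal formulations). *Let $\mathcal N$ be the set of points $(y,f,h)$ with binary $y$ that satisfy S and M. Let $\mathcal S$ be the set of mixed-integer solutions of a service component. The ideal formulation consists of all linear inequalities that are valid for $\mathcal N$ or valid for $\mathcal S$. It is denoted by $\mathrm W^*$, $\mathrm V^*$, $\mathrm Z^*$ or $\mathrm T^*$, according to the service component.*

An ideal formulation contains every constraint of the three corresponding models of [12]. It also contains every facet of the rooted connected subgraph polytope.

### 2.2. Lifting and branching

A *pseudo-expectation of degree $k$* for a formulation $F$ is a linear functional $\tilde{\mathbb E}$ on the polynomials of degree at most $k$ in all variables of $F$ such that

$$\tilde{\mathbb E}[1]=1,\qquad \tilde{\mathbb E}[(x^2-x)p]=0,\qquad \tilde{\mathbb E}[p^2\ell]\ge0.$$

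Here $x$ is any binary variable, $p$ is any polynomial, and $\ell$ is any affine function that is nonnegative on the LP-relaxation, including $\ell=1$. Each condition is imposed when its degree is at most $k$.

Let $\mathrm{val}_k(F)$ be the infimum of the pseudo-expected cost. This is the Lasserre bound [13]. The value $\mathrm{val}_1(F)$ is the LP bound, and $\mathrm{val}_k(F)\le\mathrm{OPT}$. We say that *products are allowed* if we also require $\tilde{\mathbb E}[p^2\ell_1\cdots\ell_a]\ge0$ up to degree $k$. This includes the reformulation-linearization constraints [16] of that degree.

A *tree* branches at each inner node on a variable $y_i$ that is not yet fixed. For an ideal formulation, $\mathcal N$ and $\mathcal S$ are restricted at each node to the points that obey its fixings, so locally valid cuts are included. A tree *proves $B$ with degree $k$* if the degree-$k$ bound is at least $B$ at every leaf.

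### 2.3. Overview of results

**Theorem 1.** *On every admissible instance, $\mathrm{OPT}=\Theta(B_1)$. The LP bound of each model of Section 2.1 and of each ideal formulation is $\Theta(B_0)$.*

The gap is thus $\Theta((\omega/r)^{1/3})$ for the MPIF and $\Theta(R/r)$ for the CPIF. The values quoted in the introduction arise for $\omega=c_0$ and $r=16\sqrt{\ln n/n}$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Consider an admissible instance and a target $B$ with $C(B_0+g/r)\le B\le B_1/C$. Put*

$$K=\sqrt{rB}\ \text{ for the MPIF},\qquad K=\sqrt{nrR}\ \text{ for the CPIF},\qquad L=(Br/g)^2.$$

*(a) For $\mathrm V^*$, $\mathrm Z^*$ and $\mathrm T^*$, every tree that proves $B$ with degree $k\le K/28$ has at least $(nr^2)^{\Omega(L)}$ leaves, even if products are allowed. In particular, $\mathrm{val}_k<B$. The same holds for $\mathrm W^*$ with $k=1$.*

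*(b) For NV and NZ, $\mathrm{val}_k\ge B$ for some $k=O(K\log(B/B_0))$. Moreover, $\mathrm{val}_3(\mathrm{NW})\ge B$.*

*(c) For NW, NV, NZ and NT, some tree with $n^{O(L)}$ leaves proves $B$ with degree 1.*

**Theorem 3.** *Consider an admissible CPIF instance, and put $K=\sqrt{nrR}$ and $\gamma=g/(nrR)$. Products are not allowed here.*

*(a) If $\max\{16r/R,R\}\le\varepsilon\le1$ and $1\le k\le\varepsilon^3\gamma K/R^2$, then $\mathrm{val}_k(\mathrm T^*)=O(\varepsilon B_1)$.*

*(b) We have $\mathrm{val}_k(\mathrm{NT})=\Omega(B_1)$ for some $k=O(KR^{-2}\log(R/r))$.*

In the following examples the target is a fixed, sufficiently small fraction of OPT, and constants may depend on this fraction.

**Example 1.** Take $n$ uniformly random points, with $r=n^{-2/5}$, $g=n^{2/5}$ and, for the CPIF, $R=n^{-1/5}$. For large $n$, Table 1 holds with probability at least $1-1/n$. It is the same for the corresponding ideal formulations.

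| Model | OPT / LP bound | Least degree without branching | Least size of an LP-based tree |
|---|---|---|---|
| MPIF NW | $\Theta(n^{1/10})$ | at most $3$ | $\exp\Theta(n^{1/5}\log n)$ |
| MPIF NV | $\Theta(n^{1/10})$ | $\tilde\Theta(n^{1/4})$ | $\exp\Theta(n^{1/5}\log n)$ |
| CPIF NZ | $\Theta(n^{1/5})$ | $\tilde\Theta(n^{1/5})$ | $\exp\Theta(n^{2/5}\log n)$ |
| CPIF NT | $\Theta(n^{1/5})$ | $\tilde\Theta(n^{3/5})$ | $\exp\Theta(n^{2/5}\log n)$ |

Table 1: Effort needed to reach the target in Example 1. The notation $\tilde\Theta$ hides one factor $\log n$.

**Example 2.** Take the centers of a $6\nu\times6\nu$ array of equal squares, with $r=3/\nu$, $g=nrR$, and $R/r$ a sufficiently large constant. Then $K=O(1)$ and $L=\Theta(n)$. Model NZ reaches the target with constant degree, whereas $\mathrm T^*$ needs degree $\Omega(n)$. Every LP-based tree needs $2^{\Omega(n)}$ leaves.

## 3. Weakness of the ideal formulations

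### 3.1. Blocks and the LP bound

Let $2r\le t\le1$, with $t=R$ for the CPIF, and put $b=\lfloor t/r\rfloor$. Then $2\le b\le\nu$ and $b\ge t/(2r)$. Divide the columns of cells into consecutive groups of between $b$ and $2b$ columns, and do the same with the rows. There are at most $\nu/b\le8/t$ groups in each direction.

A *block* is the set of points in the intersection of a column group and a row group. Its diameter is at most $2\sqrt2\,b/\nu\le t$. We call $v_j=t$, $z_j=1$ and $\theta=n$ the *standard service values*. They cost $nt$ in the MPIF and nothing in the CPIF.

The blocks are disjoint, so the constraints $0\le y\le1$ and $y(Q)\ge1$, for $Q$ in any family of blocks, define an integral polytope. This gives the following observation.

> **Block property.** If $y\in[0,1]^I$ obeys a set of fixings that includes $y_0=1$, and $y(Q)\ge1$ for every block $Q$, then $y$ with the standard service values is a convex combination of points of $\mathcal S$ that obey these fixings.

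A feasible point of $\mathrm V^*$ also yields a feasible point of $\mathrm W^*$ of no greater cost, at any node of a tree. Indeed, write $(y,v)$ as a convex combination of points of $\mathcal S$, and in each of them assign every customer to a nearest open facility.

**Proposition 1.** *On an admissible instance, the LP bound of every ideal formulation is $O(B_0)$.*

*Proof.* Take $t=s$, and set $y_0=1$ and $y_i=2/(mb^2)$ for $i\ne0$. This is a convex combination of the incidence vectors of $\{0\}$ and $I$. Both sets are interconnected, so $y$ extends to a point of $\operatorname{conv}\mathcal N$. Every block has at least $mb^2/2$ points, so the block property applies. The opening cost is at most $g+2g\nu^2/b^2=O(B_0)$, and the service cost is at most $B_0$. □

### 3.2. A solution that survives lifting and branching

We open a small backbone permanently and add many disjoint extensions at random. With high probability no extension is added, so the configuration is cheap and may be infeasible. The next lemma ensures that no polynomial of low degree can isolate this event. Its proof is in Appendix A.

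**Lemma 1** (based on [17]). *For every integer $M\ge3$ and every $\delta\in(0,1]$, there is a probability distribution $\mu$ on $\{0,1\}^M$ such that $\mathbb E\sum_ex_e=O(\delta)$ and*

$$\mathbb E\big[\Phi(x)\mathbf 1_{x\ne0}\big]\ge\delta\,\mu(0)\,\Phi(0)\tag{3}$$

*for every polynomial $\Phi$ of degree at most $\sqrt M$ that is nonnegative on $\{0,1\}^M\setminus\{0\}$.*

Put $q=\lfloor m/4\rfloor$. Every cell has at least $2q$ points, and $q\ge nr^2/128\ge(nr^2)^{1/8}$.

At a node of a tree, call a cell *marked* if it contains a facility fixed to 1. The root counts as such a facility. For an integer $L'\ge1$, the node is *$L'$-sparse* if

- at most $L'$ facilities are fixed to 1, and they lie in different cells;
- every unmarked cell has at least $q$ unfixed points.

**Proposition 2.** *Let $I$ be regular, let $t$ be as in Section 3.1, and let $k\le\sqrt{nrt}/16$. At an $L'$-sparse node, the degree-$k$ bound of $\mathrm Z^*$ and $\mathrm T^*$, with products allowed, is at most*

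$$C_1\big(g/t^2+g\sqrt{L'}/r\big)$$

*for an absolute constant $C_1$. For $\mathrm V^*$ it is at most this quantity plus $nt$.*

*Proof. The backbone.* Select the following cells:

- the column of the root;
- every $\lceil\nu/\sqrt{L'}\rceil$-th row, starting with the lowest;
- every marked cell, together with the cells below it down to the nearest selected row.

The selected cells form a connected region, and there are at most $\nu+\nu\lceil\sqrt{L'}\rceil+\nu\sqrt{L'}\le4\nu\sqrt{L'}$ of them. From each, take the facility fixed to 1 if the cell is marked, and an unfixed point otherwise. These points form an interconnected set $H$.

*The extensions.* In each unselected cell, number $q$ unfixed points from 1 to $q$. For $e=(e_1,e_2)\in\{1,\dots,b\}\times\{1,\dots,q\}$, let $P_e$ consist of all points with number $e_2$ that lie in the $e_1$-th column of their column group. There are $M=bq\ge nrt/256$ such sets, so $k\le\sqrt M$. They are disjoint from each other and from $H$, and they have three further properties.

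1. Each set $H\cup P_e$ is interconnected. It has a point in every cell of the relevant columns, and each column meets the lowest row.
2. Every block either meets $H$ or contains at least $b$ points of each $P_e$.
3. Each $P_e$ has at most $\nu^2/b$ points.

For $x\in\mathbb R^M$, let $y_i(x)$ equal 1 on $H$, $x_e$ on $P_e$, and 0 elsewhere. Fix a simple path from the root to each $i\in H$ inside $H$, and to each $i\in P_e$ inside $H\cup P_e$. Let $h^i(x)$ send $y_i(x)$ units along this path, let the other commodities be zero, and put $f(x)=\sum_ih^i(x)$. Append the standard service values and call the resulting vector $\xi(x)$.

The map $\xi$ is affine and obeys the fixings. For binary $x$, its network part lies in $\mathcal N$. For binary $x\ne0$, property 2 and the block property show that both $\xi(x)$ and $\xi(x/b)$ satisfy all inequalities valid for $\mathcal S$ at this node.

*The pseudo-expectation.* Take $\mu$ from Lemma 1 with $\delta=1/(b-1)$, and define $\tilde{\mathbb E}[p]=\mathbb E_\mu[p(\xi(x))]$. The normalization and the conditions on binary variables hold.

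Consider a product $p^2\ell_1\cdots\ell_a$ of degree at most $k$. By Farkas' lemma and linearity, we may assume that each factor $\ell_i$ is valid for $\mathcal N$ or for $\mathcal S$. View all factors as polynomials in $x$. The product is nonnegative at every binary $x\neq0$. If it is also nonnegative at $0$, its expectation is nonnegative.

Otherwise some factor, say $\ell_1$, has $\ell_1(0)=-\beta<0$. This factor is not valid for $\mathcal N$, so it is valid for $\mathcal S$. For binary $x\ne0$ we obtain

$$0\le\ell_1(x/b)=-(1-1/b)\beta+\ell_1(x)/b,$$

and hence $\ell_1(x)\ge(b-1)\beta$. Applying (3) to $\Phi=p^2\ell_2\cdots\ell_a$ gives

$$\mathbb E[\Phi\ell_1]\ge\beta\Big((b-1)\,\mathbb E[\Phi\mathbf 1_{x\ne0}]-\mu(0)\Phi(0)\Big)\ge0.$$

*The cost.* The expected number of open facilities is at most $|H|+O(\delta\nu^2/b)=O(\sqrt{L'}/r+1/t^2)$. Adding the standard service cost completes the proof. □

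**Corollary 1.** *On an admissible instance, $\mathrm{OPT}=O(B_1)$.*

*Proof.* Use the construction above with only the root fixed, $L'=1$ and $t=\omega$. Any set $H\cup P_e$ is interconnected and meets every block. Its opening cost is at most $g(4\nu+\nu^2/b)=O(B_1)$, and its service cost is at most $B_1$. □

### 3.3. Counting the leaves

*Proof of Theorem 2(a).* Let $L'=\lfloor L/(3C_1)^2\rfloor$. Since $L\ge C^2$, we have $L'\ge1$ and $L'=\Omega(L)$ for large $C$.

Take $t=R$ for the CPIF. For the MPIF take $t=B/(3n)$, which lies between $Cs/3$ and $\omega$. In both cases $K/28\le\sqrt{nrt}/16$ and, for large $C$,

$$C_1g/t^2<B/3,\qquad C_1g\sqrt{L'}/r\le B/3.$$

By Proposition 2, the bound at every $L'$-sparse node is below $B$. By Section 3.1, this also holds for $\mathrm W^*$ with $k=1$. Thus a tree that proves $B$ has no $L'$-sparse leaf.

For each cell, choose a number $\tau$ independently and uniformly from $\{1,\dots,q\}$, and walk down the tree as follows. At a branching on $y_i$, take the branch $y_i=1$ exactly when the cell of $i$ does not contain the root and this is the $\tau$-th branching in that cell along the walk.

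No cell receives two facilities fixed to 1. An unmarked cell has seen fewer than $q$ branchings, so it has at least $q$ unfixed points. The leaf reached is not $L'$-sparse, so the walk takes at least $L'$ branches $y_i=1$.

The path to such a leaf determines $\tau$ in at least $L'$ cells. Each leaf is therefore reached with probability at most $q^{-L'}$, and there are at least $q^{L'}\ge(nr^2)^{\Omega(L)}$ leaves. □

## 4. Matching bounds for the node-separator models

### 4.1. Separators around customers

For $r\le t\le1/32$, define

$$D_j=\{i:c_{ji}\le t\},\qquad N_j=\{i:t<c_{ji}\le t+r\},\qquad J_t=\{j:c_{j0}>t+r\}.$$

For $j\in J_t$, the set $N_j$ separates every point of $D_j$ from the root.

Put $u_j=v_j/t$ in component V and $u_j=\sum_ic_{ji}w_{ji}/t$ in component W. In component Z, take $t=R$ and put $u_j=1-z_j$. The service constraints imply

$$u_j\ge0,\qquad u_j\ge1-y(D_j).\tag{4}$$

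For W and Z this is immediate. For V, let $i'$ be a facility nearest to $j$ outside $D_j$. Then (2) gives $v_j\ge c_{ji'}(1-y(D_j))$, and $v_j/t\ge v_j/c_{ji'}$.

**Lemma 2.** *On an admissible instance, let $r\le t\le2\omega$, $\eta\in(0,1]$ and $y\ge0$. If*

$$U\ge\sum_{j\in J_t}\big(1-y(N_j)-\eta\,y(D_j)\big),\tag{5}$$

*then $U\ge n/4$ or $y(I)=\Omega(\min\{1/(rt),1/(\eta t^2)\})$.*

*Proof.* Since $c_0$ is small, $|J_t|\ge n/2$. Each facility lies in $O(nrt)$ sets $N_j$ and in $O(nt^2)$ sets $D_j$. Hence $U\ge n/2-O(nrt+\eta nt^2)\,y(I)$. □

Call a polynomial in $y$ a *Boolean sum of squares of degree $d$* if it agrees on $\{0,1\}^I$ with a sum of squares of polynomials of degree at most $d/2$. The following lemma is proved in Appendix B.

**Lemma 3** (based on [11]). *Let $I$ be regular, $j\in J_t$ and $\eta\in(0,1]$. There is a polynomial $p_j$ in $y$, of degree $\Delta=O(\sqrt{nrt}\log(2/\eta))$, such that $1-p_j^2$ is a Boolean sum of squares of degree $2\Delta+2$ and*

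$$\tilde{\mathbb E}\big[p_j^2(1-y(D_j))\big]\ge1-\tilde{\mathbb E}\big[y(N_j)+\eta\,y(D_j)\big]\tag{6}$$

*for every pseudo-expectation of degree at least $2\Delta+4$ for a model containing (1).*

### 4.2. Reaching the target by lifting

*Proof of Theorem 2(b).* For NV and NZ, write

$$u_j=p_j^2\big(u_j-1+y(D_j)\big)+(1-p_j^2)u_j+p_j^2\big(1-y(D_j)\big).$$

By (4) and Lemma 3, at a degree $k=O(\sqrt{nrt}\log(2/\eta))$ we have

$$\tilde{\mathbb E}[u_j]\ge1-\tilde{\mathbb E}\big[y(N_j)+\eta\,y(D_j)\big]\qquad(j\in J_t).\tag{7}$$

For NW, (7) already holds at degree 3. Put $X=y(N_j)$ and $W=\sum_{i\in D_j}w_{ji}$. For $i\in D_j$, the LP implies $X-w_{ji}\ge0$. Multiplying by $w_{ji}^2$ and summing over $i$ gives $\tilde{\mathbb E}[XW]\ge\tilde{\mathbb E}[W]$. Multiplying $1-W\ge0$ by $\sum_{i\in N_j}y_i^2$ gives $\tilde{\mathbb E}[X]\ge\tilde{\mathbb E}[XW]$. Since $u_j\ge1-W$, inequality (7) follows.

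Apply Lemma 2 to the vector $\tilde{\mathbb E}[y]$ and to $U=\sum_j\tilde{\mathbb E}[u_j]$. With $\Pi=nt$ for the MPIF and $\Pi=n$ for the CPIF, we obtain

$$\mathrm{val}_k=\Omega\big(\min\{\Pi,\ g/(rt),\ g/(\eta t^2)\}\big).\tag{8}$$

Let $A$ be a large absolute constant, and let $C\ge A$. For the MPIF, choose $t=AB/n\in[s,\omega]$ and $\eta=(s/t)^3$. For the CPIF, choose $t=R$ and $\eta=B_0/(AB)$. All three terms in (8) are then at least $AB$, so $\mathrm{val}_k\ge B$. The degree used for NV and NZ is $O(K\log(B/B_0))$. □

*Proof of Theorem 1.* Proposition 1 and Corollary 1 give the upper bounds. Inequality (8) holds on every admissible instance, and with $t=\omega$ and $\eta=r/\omega$ it gives $\mathrm{OPT}=\Omega(B_1)$.

For the LP bound, sum (4) over all customers with $t=s$. This gives $\sum_ju_j\ge n-O(ns^2)\,y(I)$, so the service cost or the opening cost is $\Omega(B_0)$. The argument uses only the service component, and T has the same LP bound as Z. □

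### 4.3. Reaching the target by branching

*Proof of Theorem 2(c).* Models NZ and NT have equal LP bounds at every node, so we may omit NT. Let $A$ be a large absolute constant, and put $a=\lceil ABr/g\rceil\ge2$ and $\rho=1/(16a)$. If $C\ge32A$, then $\rho\ge\omega$.

Divide the unit square into $a^2$ equal subsquares, and discard any subsquare that has the root in its interior. The *core* of a subsquare is the set of points within distance $2\rho$ of its center. Process the cores one after another. In each, branch on its points until one is fixed to 1 or all are fixed to 0. The tree has at most $(n+1)^{a^2}=n^{O(L)}$ leaves.

Consider an LP solution at a leaf and one of the subsquares. There are two cases.

- Some core point is fixed to 1. Between radii $2\rho$ and $6\rho$ there are $\lfloor4\rho/r\rfloor$ disjoint annuli of width $r$. Each lies in the subsquare and separates that point from the root. By (1), the opening cost in the subsquare is $\Omega(g\rho/r)$.
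- The whole core is fixed to 0. Apply (4) to the $\Omega(n\rho^2)$ customers within distance $\rho$ of the center, with $t=\rho$ for the MPIF and $t=R\le\rho$ for the CPIF. Their service cost is $\Omega(n\rho^3)$ and $\Omega(n\rho^2)$, respectively. Both are $\Omega(g\rho/r)$, because $n\omega^2=g/r$ in the MPIF and $nR\ge g/r$ in the CPIF.

There are at least $a^2-1$ subsquares, so the total cost is $\Omega(ga/r)=\Omega(AB)$. This is at least $B$ for large $A$. □

## 5. The aggregated Benders model for the CPIF

Component T records only the total coverage. It is therefore enough that every polynomial weighting leaves most customers covered. We achieve this with independent copies of the distribution $\mu$ in different parts of the square.

*Proof of Theorem 3(a). Construction.* Use the blocks for $t=R$, so that $b\ge R/(2r)\ge8/\varepsilon$. Select the column of the root and the lowest row of every $\lceil1/\varepsilon\rceil$-th row group, starting with the first. Define $H$ and the $M=bq\ge K^2/256$ sets $P_e$ from these selected cells as in Proposition 2.

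A *patch* is the part of a column group that starts at a selected row and ends just below the next one, or at the top of the square. It consists of at most $\lceil1/\varepsilon\rceil$ blocks, so it has at most $(2/\varepsilon)\cdot4b^2\cdot2m\le2nR^2/\varepsilon$ customers. For each patch $\pi$, the set $H\cup(P_e\cap\pi)$ is interconnected.

Draw independent vectors $x^\pi$ from the distribution of Lemma 1 with $\delta=\varepsilon$. Open $H$, and open $P_e\cap\pi$ whenever $x^\pi_e=1$. Route flows along fixed paths inside $H$ or $H\cup(P_e\cap\pi)$, as before. Set $\theta=n-U$, where

$$U=\min\Big\{n,\ \frac{64\,k\,nR^2}{\varepsilon^2\sqrt M}\Big\}=O(\varepsilon\gamma n)=O(\varepsilon B_1).$$

The resulting vector $\xi$ is affine in $x=(x^\pi)_\pi$, and its network part always lies in $\mathcal N$. The expected number of open facilities is $O(\nu+\varepsilon\nu^2/b)$. Since $R\le\varepsilon$, this is $O(\varepsilon/(rR))$. The expected cost is therefore $O(\varepsilon B_1)$.

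It remains to show that this distribution defines a pseudo-expectation. Let $p$ be a polynomial in $x$ of degree at most $k$. The case $\mathbb E[p^2]=0$ is trivial, so assume $\mathbb E[p^2]=1$. We must show that the weighted mean $\mathbb E[p^2\xi]$ is feasible for the LP-relaxation of $\mathrm T^*$. Its network part lies in $\operatorname{conv}\mathcal N$. With $y'=\mathbb E[p^2y]$, we need $(y',\theta)\in\operatorname{conv}\mathcal S$.

*Most patches see a low degree.* Decompose $L^2(\mu)$ into orthogonal subspaces $E_0,E_1,\dots$ such that $E_0\oplus\dots\oplus E_d$ consists of the polynomials of degree at most $d$. Taking tensor products gives an orthogonal decomposition $p=\sum_{\mathbf d}p_{\mathbf d}$, indexed by vectors $\mathbf d=(d_\pi)$ with $\sum_\pi d_\pi\le k$.

Let $\beta_\pi$ be the sum of $\|p_{\mathbf d}\|^2$ over all $\mathbf d$ with $d_\pi>\sqrt M/2$. Each $\mathbf d$ has at most $2k/\sqrt M$ such coordinates, so $\sum_\pi\beta_\pi\le2k/\sqrt M$. Call $\pi$ *bad* if $\beta_\pi>\varepsilon/16$, and *good* otherwise. There are at most $32k/(\varepsilon\sqrt M)$ bad patches, and together they contain at most $U$ customers.

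*Good patches remain covered.* Fix a good patch $\pi$. Let $\chi$ be the indicator of $x^\pi\ne0$, and let $p'$ be the sum of the terms $p_{\mathbf d}$ with $d_\pi\le\sqrt M/2$. For fixed values of the other vectors, $(p')^2$ is a nonnegative polynomial of degree at most $\sqrt M$ in $x^\pi$. By (3) and averaging, $\|p'\chi\|^2\ge\varepsilon\|p'(1-\chi)\|^2$. Hence $\|p'\chi\|^2\ge\varepsilon(1-\beta_\pi)/2$, and

$$\|p\chi\|\ge\|p'\chi\|-\|p-p'\|\ge\sqrt{15\varepsilon/32}-\sqrt\varepsilon/4\ge\sqrt{\varepsilon/8}.$$

Every block $Q$ of $\pi$ either meets $H$ or satisfies $y(Q)\ge b\chi$. In the second case, $y'(Q)\ge b\varepsilon/8\ge1$. Thus $y'(Q)\ge1$ for all blocks of all good patches.

By the integrality noted in Section 3.1, $y'$ is a convex combination of binary vectors that open the root and cover every good patch. Each of these vectors covers at least $n-U=\theta$ customers. Hence $(y',\theta)\in\operatorname{conv}\mathcal S$. □

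*Proof of Theorem 3(b).* Keep the $O(R^{-2})$ blocks of diameter at most $R$, and use the sets and polynomials of Section 4.1 with $t=2R$ and $\eta=r/R$. Choose a customer $j_Q$ in each block $Q$. Then $I(j)\subseteq D_{j_Q}$ for all $j\in Q$. Let $\mathcal Q$ be the family of blocks with $j_Q\in J_t$. For every $\mathcal A\subseteq\mathcal Q$, the Benders cuts imply

$$n-\theta-\sum_{Q\in\mathcal A}|Q|\big(1-y(D_{j_Q})\big)\ge0.$$

Multiply this inequality by

$$\prod_{Q\in\mathcal A}p_{j_Q}^2\prod_{Q\in\mathcal Q\setminus\mathcal A}(1-p_{j_Q}^2),$$

which is a Boolean sum of squares of degree $O(KR^{-2}\log(R/r))$. These multipliers add up to 1, and those with $Q\in\mathcal A$ add up to $p_{j_Q}^2$. Summing over $\mathcal A$ therefore gives

$$\tilde{\mathbb E}[n-\theta]\ge\sum_{Q\in\mathcal Q}|Q|\,\tilde{\mathbb E}\big[p_{j_Q}^2(1-y(D_{j_Q}))\big].$$

Apply (6), and average over a uniform choice of $j_Q$ in each block. The result is (5) for the vector $\tilde{\mathbb E}[y]$ and $U=\tilde{\mathbb E}[n-\theta]$. By Lemma 2, the cost is $\Omega(\min\{n,g/(rR)\})=\Omega(B_1)$. □

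## 6. Conclusions

On admissible instances, no inequalities for the network design component or for the service component improve the LP bounds of [12] by more than a constant factor. For the models without assignment variables, lifting up to the degree in Theorem 2(a) does not reach the target. When $nr^2\ge n^{\Omega(1)}$, it does not even change the order of the exponent of the smallest tree.

The proofs also identify what is missing. The inequalities

$$u_j+y(N_j)\ge1\qquad(j\in J_t)\tag{9}$$

couple the two components. By (1) and (4), they are split cuts for the disjunction $y(N_j)\le0$ or $y(N_j)\ge1$. By Lemma 2, adding these at most $n$ inequalities with $t=\omega$ to NW, NV or NZ gives a constant gap on admissible instances. Our lower bounds therefore cannot extend to general split cuts.

The results are asymptotic and do not apply numerically to benchmarks with 100 facilities. They do not cover branching on assignment variables, or lifting an objective cutoff together with the constraints. Questions for further work are: 1) whether the logarithmic factors in Theorems 2(b) and 3(b) are needed, 2) whether Theorem 3(a) remains true when products are allowed, and 3) what happens under a cardinality constraint.

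## Appendix A. Calculation for Lemma 1

Let $\kappa=\lfloor\sqrt M\rfloor$ and $\mathcal A=\{2,3\}\cup\{1,4,\dots,\kappa^2\}\subseteq\{1,\dots,M\}$. Špalek [17] uses the squares and the number 2. We add the number 3 to obtain a bounded first moment.

By Lagrange interpolation, every univariate polynomial $\varphi$ of degree at most $\kappa$ satisfies

$$\varphi(0)=\sum_{a\in\mathcal A}\lambda_a\varphi(a),\qquad\lambda_a=\prod_{a'\in\mathcal A\setminus\{a\}}\frac{a'}{a'-a}.$$

For $1\le i\le\kappa$,

$$|\lambda_{i^2}|=\frac{6}{|i^2-2|\,|i^2-3|}\cdot\frac{2(\kappa!)^2}{(\kappa-i)!\,(\kappa+i)!}\le\frac{12}{|i^2-2|\,|i^2-3|}.$$

Furthermore,

$$|\lambda_2|=3\prod_{i\le\kappa}\frac{i^2}{|i^2-2|},\qquad|\lambda_3|=2\prod_{i\le\kappa}\frac{i^2}{|i^2-3|},$$

and both products converge as $\kappa\to\infty$. Hence $\sum_aa|\lambda_a|=O(1)$.

Give mass $\mu(0)$ to the zero vector. For each $a\in\mathcal A$, spread mass $\delta\mu(0)|\lambda_a|$ uniformly over the vectors with $a$ ones. Choose $\mu(0)$ so that the total mass is 1. Then $\mathbb E\sum_ex_e=O(\delta)$.

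Let $\varphi(a)$ be the average of $\Phi$ over the vectors with $a$ ones. A product of $d$ distinct variables has average $\binom ad/\binom Md$, so $\varphi$ is a polynomial of degree at most $\kappa$. This is the symmetrization of [14]. Since $\varphi\ge0$ on $\mathcal A$,

$$\mathbb E[\Phi\mathbf 1_{x\ne0}]=\delta\mu(0)\sum_a|\lambda_a|\varphi(a)\ge\delta\mu(0)\varphi(0)=\delta\mu(0)\Phi(0).\qquad\square$$

## Appendix B. Calculation for Lemma 3

Put $X=y(N_j)$ and $M=|N_j|+1=O(nrt)$. Since $G_I$ is connected, $M\ge2$. Let $\Delta=\lceil\sqrt M(2+\log_2(1/\eta))\rceil$, and let $T_\Delta$ be the Chebyshev polynomial of degree $\Delta$. Define

$$p_0(x)=\frac{T_\Delta(1+(1-2x)/M)}{T_\Delta(1+1/M)}.$$

The denominator is at least $\frac12(1+M^{-1/2})^\Delta\ge\frac12\,2^{\Delta/\sqrt M}\ge2/\eta$. Thus $p_0(0)=1$ and $p_0^2\le\eta$ on $[1/2,M]$.

The roots of $p_0$ are real, simple and larger than $1/2$. The smallest root $\zeta$ is at most 1, because $\cos(\pi/(2\Delta))\ge1-1/M$. Put $p(x)=p_0(\zeta x)$. Then $p(x)=(1-x)\bar p(x)$, where $\bar p$ is a product of factors $1-x/\zeta'$ with $\zeta'>1$. In particular, $\bar p(0)=1$ and $0<\bar p\le1$ on $[0,1]$. It follows that

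1. $1-p^2\ge0$ on $[0,M]$;
2. $\eta-p^2\ge0$ on $[1,M]$;
3. $p^2+x-1=x(x-1)\psi$, where $\psi=(1-(1-x)\bar p^2)/x$ is a polynomial that is nonnegative on $[0,M]$.

We use the Markov–Lukács theorem (see [2, Theorem 3.72]) in the following form. A polynomial of degree at most $2d$ that is nonnegative on $[a,a']$, with $a<a'$, equals $\sigma_0+(x-a)(a'-x)\sigma_1$. Here $\sigma_0$ and $\sigma_1$ are sums of squares of degree at most $2d$ and $2d-2$, respectively.

Two polynomials in $y$ of degree at most $k$ that agree on $\{0,1\}^I$ have the same pseudo-expectation of degree $k$. The polynomials $y_i$, $X$ and $M-X$ are Boolean sums of squares of degree 2. The polynomial $X(X-1)$ agrees with $\sum_{i\ne i'}(y_iy_{i'})^2$, where $i$ and $i'$ range over $N_j$, so it is one of degree 4. Products of Boolean sums of squares are again of this form.

Set $p_j=p(X)$. By property 1, $1-p_j^2$ is a Boolean sum of squares of degree $2\Delta+2$. By property 3, $p_j^2+X-1$ is one of degree $2\Delta+4$. Hence

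$$\tilde{\mathbb E}[p_j^2]\ge1-\tilde{\mathbb E}[X].$$

Now let $i\in D_j$. By property 2, there are sums of squares $\sigma_0,\sigma_1$ such that, on $\{0,1\}^I$,

$$y_i(\eta-p_j^2)=y_i\,\sigma_0(X)+y_i(M-X)\,\sigma_1(X)\,(X-y_i).$$

The inequality $X-y_i\ge0$ belongs to (1), so $\tilde{\mathbb E}[y_ip_j^2]\le\eta\,\tilde{\mathbb E}[y_i]$. Summing over $i\in D_j$ and subtracting from the bound on $\tilde{\mathbb E}[p_j^2]$ gives (6). □
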